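\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\St}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Near-Optimal One-to-One Codes for Markov Sources with Bounded Worst-Case Error Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separating one-to-one codewords by a unique word confines the damage of a bit error to two codewords. That scheme approaches the entropy by letting the codewords, and with them the damage, grow without bound. We show that for bit flips no such growth is needed. For every stationary, irreducible and aperiodic Markov source on a finite alphabet, there is a constant $K$ with the following property. At every block length there is a one-to-one code in which flipping any $e$ bits of any codeword changes at most $Ke$ decoded letters, and whose average length exceeds that of the best unconstrained one-to-one code by only $O(1)$ bits per block. For functions of such chains with positive entropy rate, the block entropy plus $O(1)$ bits is achievable. For the Markov sources we also obtain lossless stream codes that are decoded in parallel and approach the entropy rate with a fixed number of letter edits per flipped bit. Two limits are then established. For some sources with long-range dependence, no finite $K$ reaches the entropy rate. For an unknown memoryless source on $q\ge3$ letters, with probabilities bounded away from zero, the minimax redundancy on $n$ letters is of exact order $n^{1-2/q}$ for every sufficiently large fixed $K$. The codes are obtained by a random construction, and insertions and deletions of code bits are not covered.
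\end{abstract}

\section{Introduction}

A one-to-one code (OOC) gives distinct binary words to the source blocks and leaves it to the surrounding system to mark where a word ends. Its average length can lie below the entropy \cite{Wyner,AO}. For $n$ letters of a nonuniform memoryless source, the saving, called the anti-redundancy, is $\frac12\log n+O(1)$ bits \cite{SV}.

Liu, Lu and Chen \cite{LLC} mark the ends by a unique word and obtain the uniquely decodable one-to-one code (UDOOC). One of their motives is error propagation. A bit error can disturb many Huffman codewords, whereas it damages at most two UDOOC codewords, whatever the data and wherever the error falls. They also prove that the UDOOC approaches the entropy of a memoryless source when the unique word and the number $t$ of letters per codeword both grow. Two codewords, however, hold $2t$ letters. To come within $\varepsilon$ of the entropy, their bounds call for $t$ of order $\varepsilon^{-1}\log(1/\varepsilon)$.

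This leads to a basic question. Must the number of letters that one bit can destroy grow as the compression becomes optimal? We formalize it as follows. Write $\F=\{0,1\}$, and call a map between sets of fixed-length words \emph{$K$-Lipschitz} if changing one input coordinate changes at most $K$ output coordinates.

\medskip
\begin{defn}\label{def:code}
Let $\U$ be an alphabet of $q\ge2$ letters, and let $K\ge1$. A \emph{$K$-OOC} of block length $n$ is a surjective decoding map
\[
\psi:\bigcup_{m\ge0}\F^m\to\U^n
\]
whose restriction $\psi_m$ to each $\F^m$ is $K$-Lipschitz. A block $x$ is encoded by a shortest word in $\psi^{-1}(x)$, whose length is denoted by $\ell(x)$. For a source $X^n=X_1\ldots X_n$, let $L_n(K)$ be the least value of $\E\,\ell(X^n)$ over all $K$-OOCs. Let $L_n^*=L_n(n)$ be the unconstrained optimum.
\end{defn}
\medskip

Thus any $e$ bit flips corrupt at most $Ke$ letters. The guarantee holds for every block and every error pattern, and the code uses no shared randomness.

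\medskip
\begin{ex}
Let the letters be independent and uniform on three symbols. Packing five letters into eight bits gives $K=5$ and rate $1.6$, against the entropy $\log3\approx1.585$. Since $\log 3$ is irrational, no fixed packet size closes the gap. Converting the whole block from base three to base two closes it, but gives up the bound on $K$. One can restore the bound with a channel code that corrects $n/K$ errors, but this costs order $(n/K)\log K$ bits, which is again linear in $n$. The results below give a fixed $K$ together with average length $n\log3+O(1)$.
\hfill\IEEEQED
\end{ex}
\medskip

Throughout, a \emph{Markov source} is a stationary, irreducible and aperiodic chain on a finite alphabet of at least two letters. This includes every nonconstant memoryless source on a finite alphabet, restricted to its support. A \emph{hidden Markov source} is a letterwise function of a Markov source that has positive entropy rate.

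Our main result answers the question in the negative. For every Markov source there is a $K$ such that
\begin{equation}\label{eq:main}
L_n(K)\le L_n^*+O(1)
\end{equation}
(Theorem~\ref{thm:markov}). Bounded error propagation therefore costs a bounded number of bits for the entire block, and even the anti-redundancy is retained. For hidden Markov sources we prove $L_n(K)\le H(X^n)+O(1)$ (Theorem~\ref{thm:hmm}). For Markov sources we also give a lossless stream code that needs no external marking of codeword ends (Theorem~\ref{thm:stream}).

Some assumption on the source is necessary. We show that $K$ cannot be chosen uniformly over Markov sources, and that for certain sources with long-range dependence no $K$ reaches the entropy rate (Theorem~\ref{thm:converse}). Knowledge of the source also matters. For memoryless sources on $q\ge3$ letters with probabilities bounded away from zero, and for large fixed $K$, the price of universality is $\Theta(n^{1-2/q})$ bits instead of the usual $O(\log n)$ (Theorem~\ref{thm:univ}).

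These are existence results. The constants are large, and the encoder searches for its codeword exhaustively. Unlike the UDOOC, the codes do not resynchronize after lost or inserted bits, and the corrupted letters may be scattered over the block.

In the literature, worst-case control of error propagation goes back to codes with bounded synchronization delay \cite{Gilbert,GG}, and average recovery is analyzed in \cite{MR}. Montanari and Mossel \cite{MM} impose the Lipschitz condition on the \emph{encoder} and reach the entropy for a dense set of memoryless sources; see also \cite{WG}. Local decoding \cite{MHMP,MCW,DPT} limits the number of bits read for one letter, whereas we limit the number of letters affected by one bit. In those constructions the limit grows with the block length or as the gap to the entropy closes. Benjamini, Cohen and Shinkar \cite{BCS} give a bi-Lipschitz bijection from a cube onto the Hamming ball of density one half. We know of no earlier code that reaches the entropy of a general memoryless source with a fixed worst-case bound on the decoder's error propagation.

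The proof has two parts. The first generates the source from $O(n)$ fair bits by a Lipschitz map. A letter computed from boundedly many fair bits has dyadic probabilities, which is a known obstacle to local sampling \cite{KOW}. We avoid it by repairing the distribution at every scale, in such a way that no two nested repairs act together. The second part removes the surplus bits by a sparse linear map. It follows the second-moment analysis of sparse-graph source codes \cite{WM,MM}, and its treatment of nearby codewords is in the spirit of locked constraints \cite{ZM}.

Section~\ref{sec:sampler} constructs the samplers, and Section~\ref{sec:cover} turns them into decoders. Section~\ref{sec:codes} bounds the average codeword length and treats streams. Section~\ref{sec:limits} gives the two limits, and Section~\ref{sec:concl} concludes.

Logarithms are to base two. We write $d$ for Hamming distance, $|y|$ for Hamming weight, $h$ for the binary entropy function and $H$ for the entropy rate. The probability of a source word $x$ is $\mu(x)$, and $\imath(x)=-\log\mu(x)$. Distances between laws are total variation distances. Unless stated otherwise, constants may depend on the source but not on $n$.

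\section{Construction of Lipschitz Samplers}\label{sec:sampler}

\subsection{Repairing a Distribution by One Letter}

A sufficiently small error in a distribution can be almost removed by changing a single output letter on a small set of inputs.

\medskip
\begin{lemma}\label{lem:repair}
Let $(\Omega,\lambda)$ be a finite probability space whose points have mass at most $\alpha$. Let $g:\Omega\to\V^N$ have law within $\eta$ of a law $\nu$. Suppose that $W\subseteq\Omega$ satisfies $\lambda(W\cap g^{-1}(x))\ge2\eta$ for all $x\in\V^N$. Then there are $E\subseteq W$ and $f:\Omega\to\V^N$ such that
\begin{enumerate}
\item[i)] $f=g$ outside $E$, and $d(f,g)=1$ on $E$;
\item[ii)] $\lambda(E\cap g^{-1}(x))\le2\eta$ for all $x$;
\item[iii)] the law of $f$ is within $|\V|^N\alpha$ of $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
List $\V^N$ in a Gray code order $x^1,x^2,\ldots$, so that consecutive words differ in one letter. Put
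\[
e_i=\sum_{j\le i}\big(\lambda(g=x^j)-\nu(x^j)\big).
\]
Then $|e_i|\le\eta$, and $e_i=0$ for $i=0$ and $i=|\V|^N$. If $e_i>0$, choose a subset of $W\cap g^{-1}(x^i)$ of mass in $(e_i-\alpha,e_i]$ and send it to $x^{i+1}$. If $e_i<0$, move a mass in $(|e_i|-\alpha,|e_i|]$ from $x^{i+1}$ to $x^i$ in the same way. Each word supplies at most two subsets, of total mass at most $2\eta$, so they can be chosen disjoint. Let $E$ be the union of all these subsets. Moving exactly the amounts $e_i$ would produce $\nu$. Hence $|\lambda(f=x)-\nu(x)|\le2\alpha$ for every $x$.
\end{proof}

\subsection{Memoryless Sources and Rapidly Mixing Chains}

\begin{prop}\label{prop:iid}
For each $p\in(0,1]$ there is an integer $C$ with the following property. If $P$ is a law on $\V$ with $\min P\ge p$, then for every $N\ge1$ there is a $3$-Lipschitz map $f_N:(\F^C)^N\to\V^N$ that, on uniform input, takes each value $x$ with probability at least $\frac12P^N(x)$.
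\end{prop}
\begin{proof}
Put $\epsilon=(p/8)^3$ and choose $C$ with $2^{-C}\le p\epsilon$, so that $|\V|2^{-C}\le\epsilon$. We construct $f_N$ and a set $W_N$ of \emph{clean} inputs such that
\begin{enumerate}
\item[a)] the law of $f_N$ is within $\epsilon^N$ of $P^N$;
\item[b)] $W_N\cap f_N^{-1}(x)$ has mass at least $2(p/4)^N$ for all $x$.
\end{enumerate}
For $N=1$, round the probabilities of $P$ to multiples of $2^{-C}$, with errors at most $2^{-C}$, and declare every input clean.

For $N\ge2$, let $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Both are at least $N/3$. The law of $g=f_{N_1}\times f_{N_2}$ is within $\eta=2\epsilon^{N/3}$ of $P^N$. The set $W=W_{N_1}\times W_{N_2}$ meets each fiber of $g$ in mass at least $4(p/4)^N$, while $2\eta=4(p/8)^N\le2(p/4)^N$. Apply Lemma~\ref{lem:repair} with $\alpha=2^{-CN}$, and put $f_N=f$ and $W_N=W\setminus E$. This gives a) and b). The probability bound follows from a), since $\epsilon^N\le\frac12p^N$.

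The recursion splits the coordinates into a binary tree of intervals. Say that an interval \emph{fires} if the input on it belongs to its set $E$. An interval can fire only if no proper subinterval fires, so the fired intervals are disjoint. The output is obtained by applying $f_1$ to every coordinate and then changing one letter in each fired interval. Whether an interval fires, and what it changes, depend only on the input on that interval.

Now alter input coordinate $i$. This can affect the $i$th value of $f_1$, one interval that fired before the alteration, and one that fires after it. At most three letters change.
\end{proof}
\medskip

The same idea applies to a Markov chain if an interval is split at a state instead of between two letters.

\medskip
\begin{prop}\label{prop:chain}
Let $T$ be a transition matrix on a finite set $\St$, with stationary law $\pi$ and $p=\min\pi>0$. Suppose that
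\begin{equation}\label{eq:mix}
|T(a,a')/\pi(a')-1|\le\epsilon:=(p/20)^2\quad\text{for all }a,a'.
\end{equation}
Choose $C$ with $|\St|2^{-C}\le\epsilon^2$, and give $\Omega=\St\times\F^C$ the product of $\pi$ and the uniform law. For every $B\ge2$ there is a $7$-Lipschitz map $\Omega^{B+1}\to\St^{B+1}$ that, on independent inputs, produces each path with at least one quarter of its probability under the stationary chain.
\end{prop}
\begin{proof}
Let $\Pi$ be the matrix with all rows equal to $\pi$. Since $T^j-\Pi=(T-\Pi)^j$ for $j\ge1$,
\begin{equation}\label{eq:mixj}
|T^j(a,a')/\pi(a')-1|\le\epsilon^j.
\end{equation}
Let $\nu_N^{a,a'}$ be the law of the $N$ interior states of the chain conditioned to go from $a$ to $a'$ in $N+1$ steps. We construct maps $f_N^{a,a'}:\Omega^N\to\St^N$ with law within $\epsilon^{N+1}$ of $\nu_N^{a,a'}$, and clean sets that meet each fiber in mass at least $(p/2)^N$. The case $N=0$ is trivial.

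For $N\ge1$, write $N=N_1+1+N_2$ with $|N_1-N_2|\le1$. Then $N_i+1\ge N/2$. Let $s$ be the state component of the middle input, and let $\omega',\omega''$ be the inputs on its two sides. Put
\[
g=\big(f_{N_1}^{a,s}(\omega'),\ s,\ f_{N_2}^{s,a'}(\omega'')\big),
\]
and let $W$ be the event that both sides are clean. Under $\nu_N^{a,a'}$, the middle state equals $s$ with probability
\[
\frac{T^{N_1+1}(a,s)\,T^{N_2+1}(s,a')}{T^{N+1}(a,a')}\ge(1-3\epsilon^{N/2})\pi(s).
\]
Given this state, the two sides are independent with laws $\nu_{N_1}^{a,s}$ and $\nu_{N_2}^{s,a'}$. Hence the law of $g$ is within $\eta=5\epsilon^{N/2}$ of $\nu_N^{a,a'}$. The set $W$ meets each fiber in mass at least $2(p/2)^N$, and $2\eta\le(p/2)^N$. Lemma~\ref{lem:repair} gives $f_N^{a,a'}$, with error at most $\epsilon^{2N}\le\epsilon^{N+1}$ and clean set $W\setminus E$.

For the required map, let $a,a'$ be the state components of the first and last inputs, and fill in the path by $f_N^{a,a'}$ with $N=B-1$. By \eqref{eq:mixj}, every word has $\nu_N^{a,a'}$-probability at least
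\[
\frac{(1-\epsilon)^{N+1}}{1+\epsilon}\,p^N\ge(p/2)^N\ge2\epsilon^{N+1}.
\]
So the interior loses a factor of at most two. The endpoints also lose at most two, since $T^B(a,a')\le2\pi(a')$.

As before, the fired intervals are disjoint. The output is the word of state components with one letter changed in each fired interval. The action of an interval now depends on its own inputs and its two neighbors. Altering input $i$ thus affects only letter $i$ and intervals meeting $\{i-1,i,i+1\}$. At most three of these fire before the alteration and three after it.
\end{proof}

\subsection{Keyed Samplers}

We next add inputs that select between two different versions of each part of the output. Let $n=tB$, and regard a word in $\U^n$ as $B$ consecutive \emph{groups} of $t$ letters.

\medskip
\begin{defn}\label{def:keyed}
Let $\kappa$ be a positive integer. A \emph{keyed sampler} with constant $\kappa$ is a map $F:\F^M\times\F^B\to\U^n$ of a seed $u$ and a key $b$, with $M\le\kappa B$, that satisfies the following conditions.
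\begin{itemize}
\item[] (S1) $F$ is $\kappa$-Lipschitz.
\item[] (S2) For any seeds $u,u'$ there is a set $Z(u,u')$ of at most $\kappa(d(u,u')+B^{3/4})$ indices such that $F(u,b)$ and $F(u',b')$ differ in group $i$ whenever $b_i\ne b_i'$ and $i\notin Z(u,u')$.
\end{itemize}
The \emph{weight} of $x$ is $w_F(x)=\min_b\Pr[F(U,b)=x]$, where $U$ is uniform on $\F^M$.
\end{defn}

\medskip
\begin{prop}\label{prop:keyed}
Fix a hidden Markov source. For every sufficiently large $t$ there is a $\kappa$ such that, for all $B\ge2$, some keyed sampler $F$ with constant $\kappa$ satisfies
\[
w_F(x)\ge\mu(x)/16\quad\text{for all }x\in\U^{tB}
\]
and produces only words of positive probability. For memoryless sources on $\U$ with all letter probabilities at least $p>0$, the numbers $t$ and $\kappa$ can be chosen to depend only on $p$ and $q$.
\end{prop}
\begin{proof}
Let $(S_i)$ be the underlying chain. For large $t$, the skeleton $S_0,S_t,\ldots,S_{Bt}$ satisfies \eqref{eq:mix}. Given the skeleton, the groups are independent. Let $R_{a,a'}$ be the law of a group whose two skeleton states are $a$ and $a'$. Since $H>0$, the Shannon--McMillan theorem gives $\max_{y\in\U^t}\mu(y)\to0$. For large $t$ it follows that
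\begin{equation}\label{eq:half}
R_{a,a'}(y)\le\frac{2\mu(y)}{\pi(a)\pi(a')}\le\frac12 .
\end{equation}

For each $(a,a')$, divide the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $R_{a,a'}(y)$, labeled by $y$. For a uniform point $\xi$ and $e\in\F$, let $\Theta(a,a',e)$ be the label of $\xi+e/2$. The random table $\Theta$ takes finitely many values with positive probability. Each entry $\Theta(a,a',e)$ has law $R_{a,a'}$, and \eqref{eq:half} gives $\Theta(a,a',0)\ne\Theta(a,a',1)$.

Use one part of the seed and Proposition~\ref{prop:iid} to generate tables $\Theta_1,\ldots,\Theta_B$. Use the rest to generate a skeleton $s_0,\ldots,s_B$ by Proposition~\ref{prop:chain}, with the state components of its input supplied by Proposition~\ref{prop:iid}. Define group $i$ of $F(u,b)$ to be $\Theta_i(s_{i-1},s_i,b_i)$.

If the tables and the skeleton had their exact laws, the output would have law $\mu$ for every key. The three sampling steps lose factors of at most $2$, $4$ and $2$. Every skeleton has positive probability, so every output does too. The seed has $O(B)$ bits. One seed bit changes at most $3$ tables or $21$ skeleton states, and hence at most $42$ of the triples $(\Theta_i,s_{i-1},s_i)$. One key bit changes one group. This proves (S1). For (S2), let $Z(u,u')$ be the set of indices at which the triples differ.

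A memoryless source with letter law $P$ needs no skeleton. Choose $t$ with $(1-p)^t\le1/4$. Write $P^t$ as a mixture of the uniform law, with weight $p^t$, and a law $R$. Then $\max R\le1/2$. Let $\Theta$ be a uniform pair of distinct groups with probability $p^t$, and otherwise the pair obtained from $R$ on the circle. Each pair of distinct groups has probability at least $p^tq^{-2t}$, so the constant in Proposition~\ref{prop:iid} is uniform in $P$.
\end{proof}
\medskip

We note for later use that \eqref{eq:half} implies $\imath(x)\ge B$ for all $x\in\U^{tB}$.

\section{Covering Properties of Keyed Samplers}\label{sec:cover}

A keyed sampler may read many times more bits than the entropy of its output. We now derive its seed and key from a short codeword $y\in\F^m$, where $B/\kappa\le m\le\kappa B$. Arithmetic on binary vectors is modulo two.

Pad the seed with unused bits so that $M=\kappa^2m$. Fix positive integers $a$ and $s$. For $1\le j\le2a+2s$, let the linear map $G_j:\F^m\to\F^M$ repeat every bit $2\kappa^2$ times, permute the resulting $2M$ bits uniformly at random, and keep the first $M$. Put $G=\sum_jG_j$. Let $G'$ be a $B\times m$ matrix in which each column is a sum of $16$ uniformly chosen unit vectors. Choose $u_0\in\F^M$ and $b_0\in\F^B$ uniformly. All choices are independent. Define
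\begin{equation}\label{eq:decoder}
\psi_m(y)=F(Gy+u_0,\ G'y+b_0).
\end{equation}
The columns of $G$ have weight at most $4\kappa^2(a+s)$. Every realization of $\psi_m$ is therefore $K$-Lipschitz, with
\[
K=\kappa\big(4\kappa^2(a+s)+16\big).
\]

\begin{thm}\label{thm:cover}
For all $\kappa$ and $s$ there are $a$ and $C$, depending only on $\kappa$ and $s$, such that the following holds. For every keyed sampler with constant $\kappa$, every $m\in[B/\kappa,\kappa B]$ and every $x$,
\begin{equation}\label{eq:cover}
\Pr[x\notin\psi_m(\F^m)]\le\frac{4}{2^mw_F(x)}+\frac{C}{m^s}.
\end{equation}
\end{thm}
\medskip

The proof is in Appendix~\ref{app:cover}. It bounds the variance of the number of preimages of $x$. Hypercontractivity controls pairs of distant codewords, whatever the shape of the fibers of $F$. The key prevents nearby codewords from decoding to the same word too often.

\section{Codes with Bounded Error Propagation}\label{sec:codes}

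Let $\bar m=n\lceil\log q\rceil$. We always take $\psi_{\bar m}$ to be a letter-by-letter surjection onto $\U^n$. This map is $1$-Lipschitz, and installing it increases no codeword length. Hence $\ell\le\bar m$ without loss of generality. At lengths for which no decoder is specified, we use a constant map.

In the upper bounds we may assume that $n$ is large and that $n=tB$. Indeed, the last $n\bmod t$ letters can be appended uncompressed at a cost of $O(1)$ bits. We also enlarge $\kappa$, when necessary, so that Theorem~\ref{thm:cover} covers all lengths used.

\subsection{Upper Bounds on the Average Codeword Length}

\begin{thm}\label{thm:hmm}
For every hidden Markov source there is a $K$ such that $L_n(K)\le H(X^n)+O(1)$.
\end{thm}
\begin{proof}
For $B\le m<\bar m$, draw $\psi_m$ as in Theorem~\ref{thm:cover}, with $s=2$ and the sampler of Proposition~\ref{prop:keyed}. Let $\mu(x)>0$. Then $\ell(x)-\lceil\imath(x)\rceil$ is at most the number of $m\in[\imath(x),\bar m)$ for which $\psi_m$ misses $x$. Over the random code, this number has mean at most
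\[
\sum_{m\ge\imath(x)}\big(64\cdot2^{\imath(x)-m}+Cm^{-2}\big)=O(1).
\]
Average over $x$, and fix a realization that is no worse than the mean.
\end{proof}
\medskip

To gain the anti-redundancy, the sampler for length $m$ should concentrate on the words that will use that length. Call a Markov source \emph{degenerate} if any two words of positive probability with the same length, the same first letter and the same last letter are equally likely. A memoryless source is degenerate exactly when it is uniform.

\medskip
\begin{prop}\label{prop:level}
For a nondegenerate Markov source there are $t$, $\kappa$ and $c>0$ such that the following holds for all large $n=tB$. There are a set $\mathcal T\subseteq\U^n$ of probability $1-O(1/n)$ and, for each $m$, a keyed sampler $F_m$ with constant $\kappa$, such that
\[
2^mw_{F_m}(x)\ge c\,2^{r/2},\qquad r:=m+\tfrac12\log n-\imath(x),
\]
whenever $x\in\mathcal T$ and $0\le r\le4\log n$.
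\end{prop}
\begin{proof}
Take two words that witness nondegeneracy and extend them by a common continuation. This gives, for a $t$ allowed in Proposition~\ref{prop:keyed}, words $\alpha,\beta\in\U^t$ with the same first and last letters and with $\mu(\alpha)=2^\Delta\mu(\beta)>0$, where $\Delta>0$.

For $x$ of positive probability, let $k(x)$ count its groups equal to $\beta$, and let $N(x)$ count those equal to $\alpha$ or $\beta$. Obtain $\bar x$ by replacing every group $\beta$ by $\alpha$. Then
\[
\imath(x)=\imath(\bar x)+\Delta k(x).
\]
Consequently, under $\mu$ and given $\bar x$, the $N(x)$ groups are independently equal to $\beta$ with probability $\tau=1/(1+2^\Delta)$. Let $\mathcal T$ consist of the words of positive probability with
\[
N(x)\ge\mu(\alpha)B/2,\qquad|k(x)-\tau N(x)|\le B^{2/3}.
\]
Since $\Var N(X^n)=O(n)$, the inequalities of Chebyshev and Hoeffding give $\mu(\mathcal T)=1-O(1/n)$.

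We add two ingredients to the seed. The first is a $B$-step walk from $0$ with steps $\pm1$. Its upward probability $p_+<1/2$ is a fixed dyadic number with $\varrho:=p_+/(1-p_+)\ge2^{-\Delta/2}$. Let $R\ge0$ be the maximum of the walk. One seed bit changes $R$ by at most $2$. The maximum of the infinite walk is geometric, and it differs from $R$ with probability $2^{-\Omega(B)}$. Thus
\begin{equation}\label{eq:geom}
\Pr[R=j]\ge(1-\varrho)\varrho^j-2^{-\Omega(B)}.
\end{equation}
The second is a sequence of $\lfloor B^{3/4}\rfloor$ pointers to groups, each of $\lceil\log B\rceil$ bits. Discard values that are out of range, and list the others once each, in order of first appearance.

The sampler $F_m$ first computes $x'=F(u,b)$ by Proposition~\ref{prop:keyed}, and then the target
\[
k^*=\left\lfloor\frac{m+\frac12\log n-\imath(\overline{x'})}{\Delta}\right\rfloor-R.
\]
If $k^*\ge k(x')$, it changes the first $k^*-k(x')$ listed groups equal to $\alpha$ into $\beta$. Otherwise it changes the first $k(x')-k^*$ listed groups equal to $\beta$ into $\alpha$. If too few are listed, it changes all the listed groups of that kind.

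The seed still has $O(B)$ bits. On words of positive probability, $|\imath(x)-\imath(x'')|=O(d(x,x''))$. Hence one input bit changes $k(x')$ and $k^*$ by $O(1)$. It also causes only $O(1)$ insertions and deletions in the list of $\alpha$-groups and the list of $\beta$-groups, since changing a pointer moves the first appearance of at most two values. The selected initial segments therefore change in $O(1)$ entries, which proves (S1). For (S2), add to $Z(u,u')$ the at most $2B^{3/4}$ indices listed by either seed. None of these bounds depends on $m$.

Let $\nu$ be the output law when $x'$ has the exact law $\mu$. Then $w_{F_m}\ge\nu/16$. Fix $x\in\mathcal T$ with $0\le r\le4\log n$, and condition on $\overline{x'}=\bar x$. We have $k^*=k(x)$ when $R=\lfloor r/\Delta\rfloor$, which by \eqref{eq:geom} has probability $\Omega(2^{-r/2})$. Independently of $R$, with probability $1-o(1)$, we have $|k(x')-k(x)|\le2B^{2/3}$ and both lists have $\Omega(B^{3/4})$ entries. In that case the target is reached.

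The procedure commutes with permutations of the $N(x)$ groups, applied also to the pointers. So words that share $\bar x$ and $k(x)$ are equally likely under $\nu$, as they are under $\mu$. It follows that
\[
\frac{\nu(x)}{\mu(x)}\ge\frac{\Omega(2^{-r/2})}{\Pr[\Bin(N(x),\tau)=k(x)]}=\Omega\big(\sqrt n\,2^{-r/2}\big).
\]
The claim follows because $2^m\mu(x)\sqrt n=2^r$.
\end{proof}

\medskip
\begin{thm}\label{thm:markov}
For every Markov source there is a $K$ such that \eqref{eq:main} holds. More precisely, both $L_n(K)$ and $L_n^*$ equal
\[
\begin{cases}
H(X^n)+O(1),&\text{if the source is degenerate},\\
H(X^n)-\frac12\log n+O(1),&\text{otherwise}.
\end{cases}
\]
\end{thm}
\begin{proof}
We first recall the standard lower bounds on $L_n^*$. If $X$ is uniform on a set $A$, counting short words gives $\Pr[\ell(X)\le\log|A|-z]\le2^{1-z}$ for $z\ge0$. Hence
\begin{equation}\label{eq:count}
\E(\log|A|-\ell(X))^+\le3.
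\end{equation}
For a degenerate source, condition on $X_1$ and $X_n$ to get $L_n^*\ge H(X^n)-2\log q-3$. Theorem~\ref{thm:hmm} then settles this case.

For any OOC, $H(X^n)\le\E\ell+H(\ell)$. The optimal OOC gives length $\lfloor\log j\rfloor$ to the $j$th most likely word, so $\ell\le\imath$. Also $\E(\imath-\ell)\le H(\ell)=O(\log n)$. Since $\Var\imath(X^n)=O(n)$, we obtain $\E|\ell-H(X^n)|=O(\sqrt n)$. An integer variable with this property has entropy at most $\frac12\log n+O(1)$. Therefore $L_n^*\ge H(X^n)-\frac12\log n-O(1)$.

For the upper bound in the nondegenerate case, draw $\psi_m$ from the sampler $F_m$, with $s=2$, for $B/2\le m<\bar m$. Let $x\in\mathcal T$ and $m_0=\lceil\imath(x)-\frac12\log n\rceil\ge B/2$. Theorem~\ref{thm:cover} and Proposition~\ref{prop:level} give
\[
\Pr[\ell(x)>m_0+j]=O(2^{-j/2}+n^{-2}),\quad0\le j\le3\log n.
\]
For larger $j$ the probability is $O(n^{-3/2})$ by monotonicity, and it vanishes once $m_0+j\ge\bar m$. Summing over $j$ shows that $\ell(x)$ has mean at most $m_0+O(1)$. The words outside $\mathcal T$ contribute $O(1)$ to $\E[\ell-\imath+\frac12\log n]$. Average over $x$ and fix a realization.
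\end{proof}

\subsection{Encoding and Decoding of a Stream}

An OOC decoder is told the length of its codeword. The next result dispenses with this information. As in the UDOOC, an error may now change the number of decoded letters, so we count letter \emph{edits}: insertions, deletions and substitutions.

\medskip
\begin{thm}\label{thm:stream}
For every Markov source there is a $K'$ such that, for every $\varepsilon>0$, there is a variable-to-fixed code with bounded look-ahead and the following properties.
\begin{enumerate}
\item[i)] Every infinite source sequence is reproduced exactly, and the frames are decoded independently of one another.
\item[ii)] The asymptotic rate is almost surely at most $H+\varepsilon$.
\item[iii)] Any $e$ flipped bits cause at most $K'e$ letter edits.
\end{enumerate}
\end{thm}
\begin{proof}
Assume $\varepsilon\le H/100$. Take $n=tB$ large and $m=\lceil n(H+\varepsilon/2)\rceil$. Deviations of $\imath(X^n)/n$ from $H$ by a fixed amount have exponentially small probability \cite[Sec.~3.1]{DZ}. By Proposition~\ref{prop:keyed} and Theorem~\ref{thm:cover} with $s=2$, there is a $K$-Lipschitz $\psi_m$ whose image has probability $1-O(n^{-2})$. Here $K$ does not depend on $\varepsilon$.

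Call $x$ \emph{good} if $x=\psi_m(y)$ for some $y$ with $|y|\ge m/3$. There are at most $2^{0.92m}$ words of smaller weight. Their images have probability at most $\Pr[\imath(X^n)<0.95m]+2^{-0.03m}$, which is exponentially small. So $X^n$ is good with probability $1-O(n^{-2})$.

A frame consists of $\lceil\log q\rceil$ bits, decoded as one letter by a fixed surjection, and a word $y\in\F^m$. The decoder outputs the letter, followed by the first
\[
\min\{n,\lfloor3n|y|/m\rfloor\}
\]
letters of $\psi_m(y)$. A flip causes at most $K'=K+\lceil3/H\rceil$ edits.

The encoder puts the next source letter in the first field. If the following $n$ letters form a good word, it sends a corresponding $y$ and moves past them. Otherwise it sends $y=0\ldots0$, and the frame carries just one letter. The number of frames that start within the first $N$ letters is at most
\[
N/n+1+\#\{i\le N:X_{i+1}\ldots X_{i+n}\text{ is not good}\}.
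\]
By the ergodic theorem, the rate is almost surely at most $(m+\lceil\log q\rceil)(1/n+O(n^{-2}))$. This is below $H+\varepsilon$ for large $n$.
\end{proof}
\medskip

For fixed $\varepsilon$, encoding and decoding use finite tables and take time linear in the length of the stream. The tables grow rapidly as $\varepsilon$ decreases.

\section{Limits of Bounded Error Propagation}\label{sec:limits}

Both limits come from concentration of measure, whose use in classifying processes goes back to Marton and Shields \cite{MS}. Let $Y$ be the codeword of $X^n$. Let $D_m$ be the relative entropy of its law, given $\ell=m$, from the uniform law on $\F^m$. Since $\ell\le\bar m$,
\begin{equation}\label{eq:div}
\E D_\ell=\E\ell-H(X^n\mid\ell)\le\E\ell-H(X^n)+\log(\bar m+1).
\end{equation}
Thus an efficient code has nearly uniform codewords, and the source must resemble a Lipschitz image of fair bits.

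\subsection{Sources with Long Memory}

\begin{thm}\label{thm:converse}
Let a stationary source on $\U$ have a trivial past tail $\sigma$-field. Let $N_k$ count the occurrences of a fixed letter in $X^k$. If $\liminf_n L_n(K)/n\le H$, then
\[
\Var N_k\le K^2Hk/4\quad\text{for every }k.
\]
\end{thm}
\begin{proof}
Pass to a subsequence of codes with $\E\ell\le nH+o(n)$. Then \eqref{eq:div} is $o(n)$. Marton's inequality \cite{Marton} couples a law on $\F^m$ at relative entropy $D$ from uniform with the uniform law, at mean Hamming distance at most $\sqrt{mD\ln2/2}$. It gives a word $\tilde Y$, uniform on $\F^\ell$ given $\ell$, with $\E d(Y,\tilde Y)=o(n)$. So $\tilde X=\psi(\tilde Y)$ satisfies $\E d(X^n,\tilde X)=o(n)$.

Fix $k$ and take $J=\lfloor n/k\rfloor$ consecutive segments of length $k$. Let $V_j$ and $\tilde V_j$ count the letter in segment $j$ of $X^n$ and of $\tilde X$. One bit of $\tilde Y$ moves the vector $(\tilde V_j)$ by Euclidean distance at most $K$. The Efron--Stein inequality \cite{BLM} gives $\sum_j\Var(\tilde V_j\mid\ell)\le K^2\ell/4$. The counts lie in $[0,k]$, so the coupling yields
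\begin{equation}\label{eq:var}
\sum_j\E\Var(V_j\mid\ell)\le K^2nH/4+o(n).
\end{equation}

By Pinsker's inequality, $\Var\E[V_j\mid\ell]\le k^2I(\ell;V_j)$. Apply the chain rule within each residue class of $j$ modulo $g$ to get
\[
\sum_jI(\ell;V_j)\le gH(\ell)+J\,I\big(V_1;(X_i)_{i\le-(g-1)k}\big).
\]
The last mutual information tends to zero as $g\to\infty$, because the tail is trivial. Since $H(\ell)=O(\log n)$, the sum is $o(n)$. Together with \eqref{eq:var}, this gives $J\Var N_k\le K^2nH/4+o(n)$.
\end{proof}

\medskip
\begin{ex}
For the symmetric binary Markov source with switching probability $p$, we have $\Var N_k/k\to(1-p)/(4p)$. Reaching the entropy rate thus requires $K^2\ge(1-p)/(p\,h(p))$, which is unbounded as $p\to0$.

Next take the indicator sequence of a stationary aperiodic renewal process whose gaps exceed $j$ with probability of order $j^{-3/2}$. It is a function of a positive recurrent aperiodic chain, so its tail is trivial. The ratio $\Var N_k/k$ is unbounded \cite{Daley}. Hence $\liminf_nL_n(K)/n>H$ for every $K$.
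\hfill\IEEEQED
\end{ex}

\subsection{Unknown Source Statistics}

Let $\mathcal P_p$ be the set of laws on $\U$ with all probabilities at least $p$. Define the minimax redundancy
\[
\mathcal R_n(K)=\inf_{K\text{-OOC}}\ \sup_{P\in\mathcal P_p}\big(\E_{P^n}\ell-nH(P)\big).
\]
Without the Lipschitz condition, a header describing the type of the block gives redundancy $O(\log n)$. Here a flipped header bit could change the whole block. Only the codeword length is safe from errors, and it takes $O(n)$ values.

\medskip
\begin{thm}\label{thm:univ}
Let $q\ge3$ and $0<p<1/q$. For every fixed $K\ge1$, we have $\mathcal R_n(K)=\Omega(n^{1-2/q})$. There is a $K_0=K_0(p,q)$ such that, for every fixed $K\ge K_0$,
\[
\mathcal R_n(K)=\Theta\big(n^{1-2/q}\big).
\]
\end{thm}
\medskip

The proof is in Appendix~\ref{app:univ}.

\section{Conclusion}\label{sec:concl}

For a known Markov source, a worst-case bound on the number of letters corrupted by each flipped bit is compatible with the optimal one-to-one codeword length, up to an additive constant. Long-range dependence can make such a bound cost a positive rate, and unknown statistics on three or more letters make it cost a power of the block length. We leave open whether one constant $K$ serves all memoryless sources, whether \eqref{eq:main} can be attained with polynomial-time encoding and decoding, and whether the entropy remains achievable when code bits can be inserted or deleted.

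\appendices

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

Put $\sigma=w_F(x)$. We may assume that $\sigma\ge2^{-m}$ and, by enlarging $C$, that $m$ is large. For each key $b$, choose a set $A_b\subseteq\{u:F(u,b)=x\}$ of density exactly $\sigma$ in $\F^M$. Let $I_y$ be the indicator of $Gy+u_0\in A_{G'y+b_0}$. Then $\E I_y=\sigma$, and Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[x\notin\psi_m(\F^m)]\le\frac{1}{(2^m\sigma)^2}\sum_{y,v}\big(\E I_yI_{y+v}-\sigma^2\big).
\end{equation}
For a difference $v$, put $w=\min\{|v|,m-|v|\}$ and $\delta=w/m$. Each $G_j$ maps the all-one word to the all-one word, and $G$ has an even number of summands. Hence complementing $v$ does not change $Gv$. We split the sum at $\delta_0=a^{-9}$, where $a$ will be large in terms of $\kappa$ and $s$.

\emph{1) Differences with $\delta<\delta_0$.} Suppose that $w\ge1$. The pair $(u,b)=(Gy+u_0,G'y+b_0)$ is uniform and independent of $(G,G')$. Condition on $(u,b,G)$, which determines $I_y$ and $Z=Z(u,u+Gv)$. By (S2), $I_yI_{y+v}=1$ requires $G'v$ to be supported in $Z$, and
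\[
|Z|\le\kappa\big(4\kappa^2(a+s)w+B^{3/4}\big).
\]
The vector $G'v$ is a sum of $16|v|$ independent uniform unit vectors. By Fourier inversion, the probability that it is supported in $Z$ is the average of $(1-2|z|/B)^{16|v|}$ over all sets $z$ disjoint from $Z$. This does not increase with $|v|$, so it suffices to bound it for $16w$ unit vectors.

Every coordinate outside $Z$ must be chosen an even number of times. Hence at least $8w$ choices must fall in $Z$ or repeat an earlier choice. The probability of this is at most
\[
2^{16w}\Big(\frac{16w+|Z|}{B}\Big)^{8w}\le\big(C_1a\delta^{1/4}\big)^{8w},
\]
where $C_1$ depends only on $\kappa$ and $s$. Here we used $B\ge m/\kappa$ and $1/m\le\delta\le1$.

There are at most $2(e/\delta)^w$ differences with a given $w$, where $e$ is the base of the natural logarithm. Their contribution to $\sum_v\E I_yI_{y+v}$ is at most $2\sigma(eC_1^8a^8\delta_0)^w$. For large $a$, this is at most $2\sigma2^{-w}$. The two differences with $w=0$ contribute at most $2\sigma$. In total, this case adds at most $4/(2^m\sigma)$ to \eqref{eq:cheb}.

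\emph{2) Differences with $\delta_0\le\delta\le1/2$.} Put $\theta=1-2\delta$ and $\rho=\theta^{2a}$. We first claim that, for large $a$, there is a $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\frac{2\rho}{1+\rho}\le(1-\gamma)(1-h(\delta))
\end{equation}
throughout this range. For $\delta_0\le\delta\le1/10$, the bound $\rho\le e^{-4a\delta}$ gives
\[
1-\frac{2\rho}{1+\rho}\ge\tanh(2a\delta)\ge\min\{a\delta,\tfrac12\}>h(\delta).
\]
The last step holds because $h(\delta)\le\delta\log(ea^9)$ and $h(1/10)<1/2$. Compactness gives \eqref{eq:gap} on this interval. For $\delta\ge1/10$, we have $\theta\le0.8$, so $2\rho\le\theta^2/4$ for large $a$, while $1-h(\delta)\ge\theta^2/2$. This proves the claim. We now fix $a$, and the implied constants below may depend on it.

Let $\xi$ be the first half of a uniform word of length $2M$ and weight $2M\delta$. Then $Gv$ is a sum of $2a+2s$ independent copies of $\xi$. Define the self-adjoint operator $Sf(u)=\E f(u+\xi)$ on $L^2(\F^M)$ with the uniform measure. We need two facts about it.

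First, as in the comparison of sampling with and without replacement \cite{DF},
\[
\frac{\Pr[\xi=z]}{\delta^{|z|}(1-\delta)^{M-|z|}}
=\frac{\Pr[\Bin(M,\delta)=2M\delta-|z|]}{\Pr[\Bin(2M,\delta)=2M\delta]}=O(1),
\]
by Stirling's formula. So the kernel of $S^{2a}$ is at most a constant times that of independent bit flips with correlation $\rho$. The small-set expansion theorem \cite[Sec.~9.5]{OD} states that two $\rho$-correlated uniform words, $0\le\rho\le1$, both lie in a set $A$ of density $\sigma$ with probability at most $\sigma^{2/(1+\rho)}$. Therefore
\begin{equation}\label{eq:sse}
\|S^a1_A\|_2^2=\langle1_A,S^{2a}1_A\rangle=O\big(\sigma^{2/(1+\rho)}\big).
\end{equation}

Second, the eigenvalue of $S$ on the character of a nonempty set $z$ is $\lambda_z=\E\prod_{i\in z}(-1)^{\xi_i}$. Condition on all but one of these coordinates. The mean of the last sign is then the average of the $2M-|z|+1\ge M$ unrevealed signs of the full word. This average has mean $\theta$. Its variance is at most $1/M$, since the signs are negatively correlated. Hence $\lambda_z^2\le\theta^2+1/M$.

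Given $G'$ and $b_0$, the keys $b,b'$ of $y$ and $y+v$ are fixed. The conditional value of $\E I_yI_{y+v}-\sigma^2$ is
\[
\sum_{z\ne\emptyset}\lambda_z^{2a+2s}\,\widehat{1_{A_b}}(z)\,\widehat{1_{A_{b'}}}(z).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sse}, it is at most $O((\theta^2+1/m)^s\sigma^{2/(1+\rho)})$. Moreover, \eqref{eq:gap} and $\sigma\ge2^{-m}$ give
\[
\sigma^{2/(1+\rho)}\le\sigma^22^{(1-\gamma)(1-h(\delta))m}.
\]
In this range $\binom mw=O(m^{-1/2}2^{mh(\delta)})$. The contribution of this case to \eqref{eq:cheb} is thus at most a constant times
\[
\frac1{\sqrt m}\sum_w\Big(\theta^2+\frac1m\Big)^s2^{-\gamma m\theta^2/2}=O(m^{-s}),
\]
because the values of $\theta\sqrt m$ are spaced $2/\sqrt m$ apart. The two cases together prove \eqref{eq:cover}.

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

Let $N(x)$ be the vector of letter counts of $x$, and let $\hat P=N(X^n)/n$. Constants here depend only on $p$, $q$ and $K$. We use the standard bounds on type classes \cite{CT}.

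\emph{1) Lower bound.} Suppose that a $K$-OOC has redundancy at most $r$ on $\mathcal P_p$, where $r\ge\log n$. Let $c_m$ be the mean of $N(\psi_m(U))$ for uniform $U\in\F^m$. This vector does not depend on the source.

For $m\ge1$, each coordinate $V$ of $N(\psi_m(U))-c_m$ is sub-Gaussian with variance factor $mK^2/4$, by the bounded differences inequality \cite{BLM}. Hence $\E\exp(V^2/(mK^2))\le\sqrt2$. By the variational formula for relative entropy, its second moment under the law of $Y$ given $\ell=m$ is at most $mK^2(D_m+1)$. Using \eqref{eq:div}, we get
\begin{equation}\label{eq:u1}
\E\|N(X^n)-c_\ell\|_2^2=O(nr)
\end{equation}
for every $P\in\mathcal P_p$.

Given $\hat P$, the block is uniform on a class whose size has logarithm $nH(\hat P)-O(\log n)$. Also $\E\,nH(\hat P)\ge nH(P)-O(\log n)$. The redundancy bound and \eqref{eq:count} therefore give
\begin{equation}\label{eq:u2}
\E|\ell-nH(\hat P)|=O(r).
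\end{equation}

Now draw $P$ uniformly from a fixed ball in $\mathcal P_p$ on which $P(1)\ge P(2)+2c$, for some $c>0$. Under the uniform prior on the whole simplex, all count vectors are equally likely. Under our prior, each thus has probability $O(n^{1-q})$. By \eqref{eq:u1}, \eqref{eq:u2} and the law of large numbers, there is a $C$ such that, with probability at least $1/2$ for large $n$, the count vector satisfies $N_1\ge N_2+cn$ and, for some $m\le\bar m$,
\[
\|N-c_m\|_2\le C\sqrt{nr},\qquad|m-nH(N/n)|\le Cr.
\]
There must be $\Omega(n^{q-1})$ such vectors.

For a given $m$, there are $O((nr)^{(q-2)/2})$ choices of $N_3,\ldots,N_q$. With these fixed, the derivative of $nH(N/n)$ with respect to $N_1$ is $\log(N_2/N_1)\le\log(1-c)$. This leaves $O(r)$ choices of $N_1$. Consequently
\[
n\cdot(nr)^{(q-2)/2}\cdot r=\Omega(n^{q-1}),
\]
which gives $r=\Omega(n^{1-2/q})$. As this exceeds $\log n$ for large $n$, the lower bound follows.

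\emph{2) Upper bound.} Put $r=\lceil n^{1-2/q}\rceil$ and $\delta=\sqrt{r/n}$, so that $\delta^{2-q}\le r$. For $j\ge0$, consider the layer
\[
\Sigma_j=\{Q\in\mathcal P_{p/2}:jr\le nH(Q)<(j+1)r\}.
\]
We claim that each nonempty layer contains a set of at most $r$ points that is within Euclidean distance $O(\delta)$ of every point of the layer.

Work in the $(q-1)$-dimensional affine hull of the simplex, and let $\mathcal K$ be the convex set of laws with entropy at least $jr/n$. The Hessian of the entropy is at most $-I$. If $Q\pm2\delta v\in\mathcal K$ for a unit vector $v$, then $H(Q)\ge jr/n+2\delta^2$, so $Q\notin\Sigma_j$. Hence $\Sigma_j$ lies within $2\delta$ of the boundary of $\mathcal K$. This boundary is the image of a fixed enclosing sphere under the nearest-point projection onto $\mathcal K$, which does not increase distances. For a large constant $C$, the sphere is covered by at most $\delta^{2-q}\le r$ balls of radius $C\delta$. Project their centers, enlarge the radii by $2\delta$, and pick a point of $\Sigma_j$ in each ball that meets it. This proves the claim.

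If $x$ has type $Q\in\Sigma_j$ and $Q'$ is the nearest chosen point, then $D(Q\|Q')=O(\delta^2)$. For an integer constant $C_2$, it follows that
\[
-\log Q'^n(x)=nH(Q)+nD(Q\|Q')\le(j+C_2)r.
\]
Give the chosen points of $\Sigma_j$ distinct lengths $m$ in the interval $[(j+C_2+1)r,(j+C_2+2)r)$. Different layers receive disjoint intervals. At each assigned length $m<\bar m$, draw $\psi_m$ for the corresponding memoryless source $Q'$, using Theorem~\ref{thm:cover} with $s=q$. These lengths are $\Theta(n)$, because entropy is bounded below on $\mathcal P_{p/2}$. By the last part of Proposition~\ref{prop:keyed}, one Lipschitz constant $K_0$ serves them all.

For the word $x$ above and the length $m$ assigned to $Q'$, we have $2^mQ'^n(x)\ge2^r$. So
\[
\ell(x)\le nH(Q)+(C_2+2)r
\]
except with probability $O(n^{-q})$ over the code. If $m\ge\bar m$, the inequality holds automatically. There are $O(n^{q-1})$ types. Hence some realization has an exceptional fraction $O(1/n)$ in every type class with type in $\mathcal P_{p/2}$ simultaneously.

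For $P\in\mathcal P_p$, the type lies outside $\mathcal P_{p/2}$ with exponentially small probability, uniformly in $P$. Since $\ell\le\bar m$ and $\E H(\hat P)\le H(P)$, this realization satisfies $\E\ell\le nH(P)+O(r)$ on all of $\mathcal P_p$.

\end{document}
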